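\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\lv}{\lVert}
\newcommand{\rv}{\rVert}
\newcommand{\ty}{\tilde{y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bty}{\tilde{\mathbf{y}}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\tsfP}{\tilde{\mathsf{P}}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}

\title{\textbf{A Short Analysis of Interpolating Linear Classifiers\\
by Projection}}
\author{Claude}
\date{Autonomous unpublished manuscript}

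\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chatterji and Long that the
maximum margin classifier, trained on a high-dimensional sub-Gaussian
mixture with adversarial label noise, has risk close to the noise rate.
The maximum margin vector is the projection of the origin onto a convex
set. Testing this property against a single point of the set shows that,
for a well-conditioned data matrix, it is correlated with every vector
that approximately fits the labels. A multiple of the class mean is such
a vector. The proof uses no gradient descent, no dual variables and no
description of the support vectors. It also needs weaker assumptions than
the original, and gains a factor of the sample size in the exponent.
\end{abstract}

\section{Introduction}

A classifier with many parameters can reproduce every training label,
including the wrong ones, and still predict well. A basic example is the
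maximum margin classifier for examples
$(x_k,y_k)\in\R^p\times\{-1,1\}$, whose weight vector is
\begin{equation}\label{e:maxmargin}
w=\argmin_{u\in F}\lv u\rv,
\qquad
F:=\{u\in\R^p:\ y_k(u\cdot x_k)\ge 1\text{ for all }k\in[n]\}.
\end{equation}
Chatterji and Long \cite{CL21} considered two sub-Gaussian classes with
means $\pm\mu$, with a fraction $\eta$ of the labels corrupted by an
adversary. They proved that, when $p$ is large enough, the risk of $w$ is
at most $\eta+\exp(-c\lv\mu\rv^4/p)$.

The difficulty is to show that the mislabeled examples do not pull $w$
away from $\mu$. Their proof represents the direction of $w$ as a limit
of gradient descent, using a theorem of Soudry et al.\ \cite{SHN18}, and
shows by induction along the trajectory that all examples have comparable
losses. Later arguments replace the trajectory by Lagrange multipliers or
by a formula for $w$, but they still control the coefficient of each
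example in $w$.

In this paper we show that these coefficients can be ignored. The vector
$v=\mu/\lv\mu\rv^2$ fits the labels up to a residual whose Euclidean norm
is a small multiple of $\sqrt n$. All singular values of the data matrix
are of order $\sqrt p$, so the residual can be removed by a correction
$h$ whose norm is a small multiple of $\sqrt{n/p}$. Now $v+h$ lies in the
convex set $F$, and $w$ is the point of $F$ nearest to the origin. Hence
\[
(v+h)\cdot w\ge\lv w\rv^2,
\qquad\text{and so}\qquad
\frac{v\cdot w}{\lv w\rv}\ge\lv w\rv-\lv h\rv .
\]
The correction only has to fit the residual, while $w$ has to fit all $n$
labels, which forces $\lv w\rv$ to be at least of order $\sqrt{n/p}$. So
$\lv w\rv$ dominates $\lv h\rv$, and $w$ is correlated with $\mu$.

Lemma~\ref{l:projection} makes this precise, and it is our entire
analysis of the optimization problem. It asks for two facts about the
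sample, a bound on the singular values and a bound on the residual, and
each takes a paragraph to prove. No estimate for an individual example or
a pair of examples is needed. As a result, the hypothesis
$p\ge Cn^2\log(n/\delta)$ of \cite{CL21} disappears.

\subsection{Related Work}

There are two established alternatives to the proof in \cite{CL21}. Frei,
Vardi, Bartlett and Srebro \cite{FVBS23} start from the
Karush--Kuhn--Tucker conditions. They prove that the examples are
pairwise nearly orthogonal, deduce that the multipliers are positive and
within a constant factor of one another, and then bound the risk of such
nearly uniform averages of the examples. For isotropic data their
orthogonality condition requires $p$ to be at least of order $n^2$.

The other route, which goes back to Muthukumar et al.\ \cite{MNS21},
first proves that every example is a support vector. Then $w$ is the
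least-norm interpolator of the labels, which is analyzed through the
inverse Gram matrix. For mixtures this was carried out by Cao, Gu and
Belkin \cite{CGB21} without label noise, and by Wang and Thrampoulidis
\cite{WT22} and Hashimoto, Volgushev and Zwiernik \cite{HVZ25} with
random label flips. Tsigler et al.\ \cite{TCFB25} analyze the least-norm
interpolator in detail, and observe that it coincides with $w$ on the
event used in \cite{CL21}. These papers cover covariances and signal
strengths that we do not. The exponent $n\lv\mu\rv^4/p$ obtained below
already appears in this line of work, and we make no claim to that rate.

The argument closest to ours is that of Karhadkar, George, Murray,
Mont\'ufar and Needell \cite{KGM24}, who study Gaussian noise orthogonal
to the signal. They too use extreme singular values in place of pairwise
orthogonality, and they too build a feasible point $u$ from a signal part
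and a part that fits the remaining error. They then use
$\lv w\rv\le\lv u\rv$. Their risk bound assumes a strong signal: in our
notation, $\lv\mu\rv^2=\Omega(p/m)$, where $m$ is the number of flipped
labels. The setting of \cite{CL21} is the opposite one,
$\lv\mu\rv^2\le p/(Cn)$. There $v+h$ is much longer than $w$, and
comparing their norms says nothing. Our observation is that the classical
projection inequality $u\cdot w\ge\lv w\rv^2$ remains effective, because
the length of $v$ never enters the resulting bound.

Further sources of ideas are credited in Section~\ref{s:related}.

\section{Definitions, Notation and Assumptions}\label{s:defs}

The data model is that of \cite{CL21}. Fix $0<\kappa<1$, and let $C$ be a
constant that is sufficiently large in terms of $\kappa$. The
sub-Gaussian norm of a random variable $\xi$ is
$\lv\xi\rv_{\psi_2}:=\inf\{t>0:\E\exp(\xi^2/t^2)\le2\}$. A clean
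distribution $\tsfP$ and a noisy distribution $\sfP$ on
$\R^p\times\{-1,1\}$ are specified as follows.
\begin{enumerate}
\item The clean label $\ty$ is uniform on $\{-1,1\}$.
\item The vector $q\in\R^p$ is independent of $\ty$. Its coordinates are
independent, with mean zero and sub-Gaussian norm at most $1$, and
$\tau:=\E\lv q\rv^2\ge\kappa p$.
\item Given an orthogonal matrix $U$ and a vector $\mu\in\R^p$, put
$x=Uq+\ty\mu$. The law of $(x,\ty)$ is $\tsfP$.
\item $\sfP$ is any distribution with the same $x$-marginal as $\tsfP$
and with $d_{TV}(\sfP,\tsfP)\le\eta$, where $0\le\eta\le1/C$.
\end{enumerate}
Each coordinate of $q$ satisfies $\E q_j^2\le\E\exp(q_j^2)-1\le1$, so
$\kappa p\le\tau\le p$.

The sample consists of $n$ independent draws $(x_k,y_k)$ from $\sfP$.
When it is linearly separable, $w$ is defined by \eqref{e:maxmargin}. Let
$X\in\R^{n\times p}$ have rows $x_k^\top$, and let
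$\by=(y_1,\ldots,y_n)^\top$. Write $\smin$ and $\smax$ for the minimum
and maximum of $\lv X^\top a\rv$ over unit vectors $a\in\R^n$. Thus
$\smin^2$ is the least eigenvalue of $XX^\top$, and $\smax$ is the
operator norm $\lv X\rv$.

With $\delta$ denoting the failure probability, we assume
\begin{enumerate}[label=(A.\arabic*)]
\item $0<\delta<1/C$,
\item $n\ge C\log(1/\delta)$,
\item $p\ge Cn\lv\mu\rv^2$,
\item $\lv\mu\rv^2\ge C$.
\end{enumerate}

\begin{example}[Noisy rare-weak model]\label{ex:rareweak}
Take $q$ to be standard Gaussian, and let $\mu$ have $s$ coordinates
equal to $\gamma$ and the others zero. This fits the model after $x$ is
rescaled by an absolute constant, which does not change the predictions
of the maximum margin classifier.
\end{example}

\section{Main Result and Its Consequences}

\begin{theorem}\label{t:main}
There is an absolute constant $c>0$ with the following property. Let
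$0<\kappa<1$, let $C$ be large enough in terms of $\kappa$, and suppose
that the assumptions of Section~\ref{s:defs} hold. Then, with probability
at least $1-\delta$, the sample is linearly separable and
\[
\Pr_{(x,y)\sim\sfP}[\sign(w\cdot x)\ne y]
\le\eta+\exp\left(-c\,\frac{n\lv\mu\rv^4}{p}\right).
\]
\end{theorem}

The main theorem of Chatterji and Long follows at once.

\begin{corollary}[{\cite[Theorem 4]{CL21}}]\label{c:CL}
In the model of Section~\ref{s:defs}, with $C$ large enough in terms of
$\kappa$, assume (A.1), (A.2),
\[
p\ge C\max\{n\lv\mu\rv^2,\ n^2\log(n/\delta)\}
\qquad\text{and}\qquad
\lv\mu\rv^2\ge C\log(n/\delta).
\]
Then, with probability at least $1-\delta$, the risk of $w$ is at most
$\eta+\exp(-c\lv\mu\rv^4/p)$.
\end{corollary}
\begin{proof}
Since $n/\delta>C\ge e$, the hypotheses imply (A.3) and (A.4). Apply
Theorem~\ref{t:main} and use $n\ge1$.
\end{proof}

Chatterji and Long suggested that their quadratic lower bound on $p$
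could be improved, and Theorem~\ref{t:main} confirms this in their own
model. For instance, in Example~\ref{ex:rareweak} fix $\gamma\neq0$ and
$\delta$, and let $p=\Theta(n^{1+\rho})$ and $s=\Theta(n^\lambda)$ with
$0<\rho/2<\lambda<\rho$. For large $n$ the risk is at most
$\eta+\exp(-\Omega(n^{2\lambda-\rho}))$, however small $\rho$ is.

\section{Proof of Theorem~\ref{t:main}}\label{s:proof}

The only results that we quote are four textbook facts, stated in
Appendix~\ref{a:conc}. Throughout, $K$ is the absolute constant of
Fact~\ref{f:subg}.

Replacing $x$ and $\mu$ by $U^\top x$ and $U^\top\mu$ replaces $w$ by
$U^\top w$ and preserves all inner products, so we take $U=I$. We start
by putting the clean and noisy labels on one probability space. This
lemma and the next are standard reductions, also made in \cite{CL21}.

\begin{lemma}\label{l:coupling}
There is a random triple $(x,y,\ty)$ with $(x,y)\sim\sfP$,
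$(x,\ty)\sim\tsfP$ and $\Pr[y\ne\ty]\le\eta$.
\end{lemma}
\begin{proof}
Let $f(x)$ and $\tilde f(x)$ be the conditional probabilities of the
label $1$ under $\sfP$ and $\tsfP$. Draw $x$ from the common marginal
and, independently, $T$ uniformly from $[0,1]$. Let $y=1$ exactly when
$T\le f(x)$, and $\ty=1$ exactly when $T\le\tilde f(x)$. Then
$\Pr[y\ne\ty]=\E|f(x)-\tilde f(x)|=d_{TV}(\sfP,\tsfP)\le\eta$.
\end{proof}

\begin{lemma}\label{l:risk}
For every fixed $u\in\R^p$ with $\mu\cdot u>0$,
\[
\Pr_{(x,y)\sim\sfP}[\sign(u\cdot x)\ne y]
\le\eta+\exp\left(-\frac{(\mu\cdot u)^2}{K^2\lv u\rv^2}\right).
\]
\end{lemma}
\begin{proof}
In the coupling, a mistake requires $y\ne\ty$ or $\ty(u\cdot x)\le0$. The
first event has probability at most $\eta$. The second says that
$-\ty u\cdot q\ge\mu\cdot u$. Condition on $\ty$ and apply
Fact~\ref{f:subg} with the unit vector $-\ty u/\lv u\rv$.
\end{proof}

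The substance of the theorem is therefore the following lower bound.

\begin{lemma}\label{l:alignment}
With probability at least $1-\delta$, the sample is linearly separable
and
\[
\frac{\mu\cdot w}{\lv w\rv}\ge\frac{\lv\mu\rv^2}{6}\sqrt{\frac np}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Fix a sample for which the conclusion of Lemma~\ref{l:alignment} holds,
and apply Lemma~\ref{l:risk} to $u=w$. This gives the theorem with
$c=1/(36K^2)$.
\end{proof}

To prove Lemma~\ref{l:alignment} we use two properties of the sample: $X$
is well conditioned, and a multiple of $\mu$ approximately fits the
labels. Both are proved in Appendix~\ref{a:conc}.

\begin{lemma}\label{l:event}
With probability at least $1-\delta$,
\begin{gather}
\tfrac12\sqrt\tau\le\smin\le\smax\le\tfrac32\sqrt\tau,\label{e:sing}\\
\left\lv\by-\frac{X\mu}{\lv\mu\rv^2}\right\rv\le\frac{\sqrt n}{4}.
\label{e:resid}
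\end{gather}
\end{lemma}

The next lemma is the key step. It is deterministic and does not refer to
the data model.

\begin{lemma}\label{l:projection}
Let $X\in\R^{n\times p}$ have $\smin>0$, and let $\by\in\{-1,1\}^n$. Then
the sample is linearly separable and, for every $v\in\R^p$,
\[
\frac{v\cdot w}{\lv w\rv}\ \ge\
\frac{\sqrt n}{\smax}-\frac{\lv\by-Xv\rv}{\smin}.
\]
\end{lemma}
\begin{proof}
Let $r=\by-Xv$ and $h=X^\top(XX^\top)^{-1}r$. Then $Xh=r$ and
$\lv h\rv^2=r^\top(XX^\top)^{-1}r\le\lv r\rv^2/\smin^2$. The vector
$u=v+h$ satisfies $Xu=\by$, so $u\in F$ and the sample is separable.

Since $F$ is convex, the function $t\mapsto\lv w+t(u-w)\rv^2$ on $[0,1]$
is smallest at $t=0$. Its derivative there is nonnegative, that is,
$u\cdot w\ge\lv w\rv^2$. Therefore
\[
v\cdot w=u\cdot w-h\cdot w\ge\lv w\rv\big(\lv w\rv-\lv h\rv\big).
\]
Finally, each coordinate of $Xw$ has absolute value at least $1$, so
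$\sqrt n\le\lv Xw\rv\le\smax\lv w\rv$. Divide the display by $\lv w\rv$
and insert the bounds on $\lv w\rv$ and $\lv h\rv$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:alignment}}

On the event of Lemma~\ref{l:event}, apply Lemma~\ref{l:projection} with
$v=\mu/\lv\mu\rv^2$. The sample is separable and, since $\tau\le p$,
\[
\frac{\mu\cdot w}{\lv\mu\rv^2\,\lv w\rv}
\ge\frac23\sqrt{\frac n\tau}-\frac12\sqrt{\frac n\tau}
=\frac16\sqrt{\frac n\tau}
\ge\frac16\sqrt{\frac np}.
\]
This is the required bound. \qed

\section{Additional Related Work}\label{s:related}

The idea that spare dimensions can absorb label errors at a small cost in
norm has a long history. Freund and Schapire \cite{FS99} add one
coordinate per example to make a sample separable, at a price governed by
the Euclidean norm of the margin violations. Chatterji and Long
themselves compare the irrelevant variables to slack variables, and
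Shamir \cite{Sha22} develops a related picture into an asymptotic
description of the maximum margin classifier. In regression, a standard
way to bound the norm of the least-norm interpolator is to add an
interpolator of the noise to the true parameter; see Chinot, L\"offler
and van de Geer \cite{CLG22}. Our correction $h$ is an instance of the
same idea. The proof of \eqref{e:sing} is the usual net argument for
random matrices \cite{Ver12}.

\section{Discussion}

The label noise enters the analysis of the sample only through the number
of flipped labels. We never condition on which examples are noisy, so it
does not matter how the flips depend on the covariates. This is why
adversarial noise takes no more work than random noise.

Shrinking $v$ lets the same proof handle any noise rate $\eta<1/2$, if
$C$ may depend on $\eta$ as well as $\kappa$. (For random flips, noise
rates near $1/2$ are treated in \cite{FVBS23,HVZ25}.) Put
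$\theta=1-2\eta$, $\varepsilon=\theta^2/32$ and
$v=\theta\mu/\lv\mu\rv^2$, and let $\bty$ be the vector of clean labels.
By Fact~\ref{f:hoeffding}, $\by\cdot\bty\ge3\theta n/4$ except with
probability $e^{-\varepsilon n}$, and then
$\lv\by-\theta\bty\rv^2\le(1-\theta^2/2)n\le(1-8\varepsilon)^2n$. For
large $C$, the proof of Lemma~\ref{l:event}, with the deviation $\tau/4$
replaced by $\varepsilon\tau/4$, now gives
$\lv\by-Xv\rv\le(1-4\varepsilon)\sqrt n$ and places $\smin$ and $\smax$
within $\varepsilon\sqrt\tau$ of $\sqrt\tau$. Since
$\frac1{1+\varepsilon}-\frac{1-4\varepsilon}{1-\varepsilon}
\ge2\varepsilon$, Lemma~\ref{l:projection} yields
$\mu\cdot w/\lv w\rv\ge(\theta/16)\lv\mu\rv^2\sqrt{n/p}$. By
Lemma~\ref{l:risk}, the risk is at most
\[
\eta+\exp\left(-\frac{(1-2\eta)^2\,n\lv\mu\rv^4}{256K^2p}\right).
\]

Lemma~\ref{l:projection} is useful when $X$ is well conditioned. This
fails if $n\lv\mu\rv^2$ is much larger than $p$, or if the covariance has
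a few dominant directions. Such regimes lie outside the theorem of
Chatterji and Long, and are studied in \cite{KGM24,HVZ25,TCFB25}. We do
not know whether an equally short argument covers all of them.

\appendix

\section{Concentration Inequalities}\label{a:conc}

We state the four standard facts that we use, and then prove
Lemma~\ref{l:event}.

\begin{fact}[Sub-Gaussian sums; {\cite[Sections 2.5 and 2.6]{Ver18}}]
\label{f:subg}
There is an absolute constant $K\ge1$ such that, if $\xi$ is a random
vector with independent mean-zero coordinates of sub-Gaussian norm at
most $1$, then for every fixed unit vector $a$ and every $t\ge0$,
\[
\E\exp\big((a\cdot\xi)^2/K^2\big)\le2
\qquad\text{and}\qquad
\Pr[a\cdot\xi\ge t]\le\exp(-t^2/K^2).
\]
\end{fact}

\begin{fact}[Bernstein's inequality for squares;
{\cite[Section 2.7 and Theorem 2.8.1]{Ver18}}]\label{f:bernstein}
There is an absolute constant $c_0>0$ such that, if $S_1,\ldots,S_p$ are
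independent and $\E\exp(S_j^2/K^2)\le2$ for each $j$, then for
$0\le t\le p$,
\[
\Pr\Big[\Big|\sum_{j=1}^p(S_j^2-\E S_j^2)\Big|\ge t\Big]
\le2\exp(-c_0t^2/p).
\]
\end{fact}

\begin{fact}[Hoeffding's inequality; {\cite[Theorem 2.2.6]{Ver18}}]
\label{f:hoeffding}
If $m$ is a sum of $n$ independent $\{0,1\}$-valued random variables,
then $\Pr[m\ge\E m+tn]\le\exp(-2t^2n)$ for all $t\ge0$.
\end{fact}

\begin{fact}[Nets; {\cite[Lemmas 5.2 and 5.4]{Ver12}}]\label{f:net}
There is a set $A$ of at most $9^n$ unit vectors in $\R^n$ such that
$\lv M\rv\le2\max_{a\in A}|a^\top Ma|$ for every symmetric
$M\in\R^{n\times n}$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{l:event}]
Generate the sample from $n$ independent copies $(x_k,y_k,\ty_k)$ of the
triple in Lemma~\ref{l:coupling}. Then
\[
X=Q+\bty\mu^\top,
\]
where $\bty=(\ty_1,\ldots,\ty_n)^\top$ and the rows of $Q$ are
independent copies of $q$. In particular, all entries of $Q$ are
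independent.

\medskip\noindent\emph{Singular values.}
Fix a unit vector $a\in\R^n$. The $p$ coordinates of $Q^\top a$ are
independent, and by Fact~\ref{f:subg} they satisfy the hypothesis of
Fact~\ref{f:bernstein}. Also $\E\lv Q^\top a\rv^2=\tau$. By
Fact~\ref{f:bernstein} and a union bound,
$\big|\lv Q^\top a\rv^2-\tau\big|\le\tau/4$ for all $a\in A$, except with
probability at most $2\cdot9^n\exp(-c_0\kappa^2p/16)$. This is at most
$e^{-n}$ for large $C$, because (A.3) and (A.4) give $p\ge C^2n$. Outside
this event Fact~\ref{f:net} gives $\lv QQ^\top-\tau I\rv\le\tau/2$, so
every unit vector $a$ satisfies
\[
\sqrt{\tau/2}\le\lv Q^\top a\rv\le\sqrt{3\tau/2}.
\]
By (A.3), for $C\ge25/\kappa$,
\[
\lv X^\top a-Q^\top a\rv=|\bty\cdot a|\,\lv\mu\rv
\le\sqrt n\,\lv\mu\rv\le\sqrt{p/C}\le\sqrt\tau/5 .
\]
Since $\sqrt{1/2}-1/5>1/2$ and $\sqrt{3/2}+1/5<3/2$, we obtain
\eqref{e:sing}.

\medskip\noindent\emph{Residual.}
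With $g=Q\mu/\lv\mu\rv$ we have
\[
\by-\frac{X\mu}{\lv\mu\rv^2}=(\by-\bty)-\frac{g}{\lv\mu\rv}.
\]
For $C\ge200$ we have $\eta\le1/200$. By Fact~\ref{f:hoeffding}, except
with probability at most $e^{-n/20000}$, no more than $n/100$ labels are
flipped, and then $\lv\by-\bty\rv\le\sqrt n/5$. The coordinates of $g$
are independent, so Fact~\ref{f:subg} gives
$\E\exp(\lv g\rv^2/K^2)\le2^n$. By Markov's inequality,
$\lv g\rv\le2K\sqrt n$ except with probability at most
$2^ne^{-4n}\le e^{-n}$. In that case (A.4) gives
$\lv g\rv/\lv\mu\rv\le\sqrt n/20$ for $C\ge1600K^2$. The triangle
inequality yields \eqref{e:resid}.

\medskip
By (A.1) and (A.2), for $C\ge40000$ the three exceptional events have
total probability at most $3e^{-n/20000}\le3\delta^2\le\delta$.
\end{proof}

\end{document}
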